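\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\name}{\texttt{CoverDPS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Private Convex Optimization with Side Information at the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private adaptive optimizers use public side information about the size of each gradient coordinate. Their guarantees depend on this information along the whole optimization path, or on its worst value over the domain. We show that for convex losses it is enough to pay for its value \emph{at the optimum}. Suppose a public vector $A(w)$ satisfies $\|\nabla f(x;w)/A(w)\|_2\le C$ on a domain of radius $D$. We give a purely $\eps$-private algorithm with excess empirical risk $\widetilde O(CD\|A(w^*)\|_1/(n\eps))$, however large the gradients are elsewhere. No smoothness or growth condition is needed. A lower bound for approximate privacy matches a refined form of this rate up to a squared logarithm for every profile $A(w^*)$, and up to a constant for flat sparse and most power-law profiles. If the losses are also globally Lipschitz, side information that is $s$-sparse at the optimum gives the rate $\widetilde O(\sqrt s/(n\eps))$. The results concern the privacy--utility trade-off; our algorithms do not run in polynomial time.
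\end{abstract}

\section{Introduction}

Training with differential privacy (DP) requires noise in proportion to the influence that one example could have. Public knowledge about the gradients can make this noise much smaller. The \texttt{AdaDPS} method of \citet{li22} divides each gradient by a vector $A^t$ computed from public data, clips the result to norm $C$, and adds Gaussian noise. For convex losses and iterates within distance $D$ of a minimizer $w^*$, their main theorem bounds the excess risk by a quantity that is at best of order
\begin{equation}\label{eq:old}
\frac{CD\sqrt{\ln(1/\delta)}}{n\eps}\Big(\E\|A^T\|_1\cdot\max_{t\le T}\E\|A^t\|_1\Big)^{1/2}.
\end{equation}

Both factors in \eqref{eq:old} describe the path of the optimizer, since $A^t$ accumulates squared gradients from all earlier iterations. Gradients may, however, be large and dense on most of the domain, and small and sparse at the solution. It is natural to ask whether a private learner has to pay for gradients at models that it does not want to output.

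We show that it does not. Our framework, \name, treats side information as a public map $w\mapsto A(w)$ and uses it to build a small cover of the models at which $A$ is small. Private data is then used to search this cover. We consider two situations.

\paragraph{Without a Global Bound.} If the gradients away from $w^*$ can be arbitrarily large, we search the cover from coarse to fine using loss values. The path-dependent factor in \eqref{eq:old} is replaced by $\|A(w^*)\|_1$, up to logarithms, and $\delta$ can be taken to be zero.

\paragraph{With a Global Bound.} If the losses are also Lipschitz, we optimize over the convex hull of the cover using the noisy gradients of \texttt{AdaDPS}. Sparsity at $w^*$ alone then gives, up to logarithms, the rate one would get from a fixed sparse support on the entire domain.

\medskip
Our contributions are the following.
\begin{itemize}
\item We prove that \name{} competes with every model $u$ at a privacy cost determined by $A(u)$ (Theorem~\ref{thm:main}). The bound depends only logarithmically on the dimension. It does not use the assumption of \citet{li22} that public and private gradients have comparable magnitudes.
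\item Under a global bound, we reduce the dependence on the sparsity $s$ from $s$ to $\sqrt s$ (Theorem~\ref{thm:global}). The same theorem shows that on a box, a sparse support that moves with $w$ costs only logarithmically more than a fixed one.
\item We prove nearly matching lower bounds for $(\eps,\delta)$-DP (Theorem~\ref{thm:lower}). In particular, $\|A(w^*)\|_1$ cannot be replaced by $\|A(w^*)\|_2$, and no analogous guarantee holds for full-matrix side information.
\end{itemize}

\section{Related Work}

Private minimization of Lipschitz convex losses has worst-case excess risk of order $\sqrt d/(n\eps)$ \citep{bst14}. Better bounds are known when the domain has small width \citep{ttz14}, and when the gradients are anisotropic \citep{asi21}, lie in a low-dimensional subspace \citep{kairouz21}, or are sparse \citep{ghazi24}. These gradient conditions are imposed throughout the domain or along the iterates. Later work on preconditioning before privatization \citep{li23,ganesh25} also forms the preconditioner from gradients along the path. Some knowledge of the geometry is necessary for dimension-free rates, even in mean estimation \citep{gaucher26}.

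Without privacy, normalized subgradient methods have rates governed by the behavior of the objective near its minimizer \citep[see][]{grimmer19}. With privacy but no side information, \citet{asi22} show that vanishing per-example gradients at the optimum do not improve the rate in general, although they do under a growth condition. We are not aware of an earlier private guarantee for general convex losses in terms of the side information at the optimum.

Several of our tools are borrowed. Building a cover from public data and selecting from it privately is the method of semi-private learning \citep{bns13,abm19}. Chaining was used for private query release by \citet{bbns19}. Our choice of scale adapts the generalized exponential mechanism of \citet{rs16}, and our second option uses private mirror descent over a polytope, as in \citet{ttz14}. The last step of our lower bound is a private Assouad argument \citep{asz21}. What is new is the cover itself, which is derived from pointwise gradient bounds, and the convex instances that show it to be nearly optimal.

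\section{Preliminaries and Setup}

We minimize $F(w)=\frac1n\sum_{i=1}^n f(x^i;w)$ over $w\in\R^d$, subject to sample-level privacy.

\begin{definition}[Differential privacy \citep{dmns06}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr(\mathcal M(S)\in O)\le e^\eps\Pr(\mathcal M(S')\in O)+\delta$ for every event $O$ and all datasets $S,S'$ that differ by replacing one sample. We write $\eps$-DP when $\delta=0$.
\end{definition}

\begin{definition}[Side information]
Side information consists of public constants $C,D>0$, a nonempty public set $W\subseteq\{w:\|w\|_2\le D\}$, and a bounded public map $A:W\to[0,\infty)^d$ with $\eta:=\inf_{w\in W}\|A(w)\|_\infty>0$.
\end{definition}

For example, $A(w)$ can be the coordinate-wise root mean square of the public gradients at $w$. If several vectors are available at $w$, as with a path-dependent RMSProp estimate, any one of them can be kept. Any desired floor on $\|A(w)\|_\infty$ can be enforced by increasing the largest entry.

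We use two standard facts. First, suppose $y_1,\dots,y_M$ each have sensitivity at most $\Delta$, meaning that they change by at most $\Delta$ when one sample is replaced. The \emph{exponential mechanism} \citep{mt07} draws $i$ with probability proportional to $e^{-\eps y_i/(2\Delta)}$. It is $\eps$-DP, and
\begin{equation}\label{eq:em}
\E y_i\le\min_j y_j+2\Delta\ln(M)/\eps.
\end{equation}
Second, answering $T$ adaptive queries of $\ell_2$-sensitivity $\Delta$ with $\mathcal N(0,\varsigma^2I)$ noise is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP, where $\rho=T\Delta^2/(2\varsigma^2)$ \citep{bs16}.

\paragraph{Notations.} We write $u\circ v$ and $u/v$ for the coordinate-wise product and quotient, with division by zero giving zero. The map $\clip(\cdot,\lambda)$ projects a scalar or vector onto the Euclidean ball of radius $\lambda$. The entries of $a\in[0,\infty)^d$ in decreasing order are $a_{(1)}\ge\dots\ge a_{(d)}$, and $a_{(d+1)}=0$. We set $H(k)=k\ln(ed/k)$ and $H(0)=0$; this function is increasing on $[0,d]$. The symbol $\lesssim$ hides a universal constant, and $\widetilde O$ hides logarithmic factors. Throughout, $0<\eps\le1$ and $n\eps\ge1$.

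\section{\name: Private Optimization over Public Covers}

We measure the cost of a vector $a$ of side information by
\begin{equation}\label{eq:R}
R(a)=\min_{0\le k\le d}\bigg\{a_{(k+1)}+\frac1{n\eps}\bigg(\sum_{j=1}^k\frac{\sqrt{a_{(j)}H(j)}}{j}\bigg)^{2}\bigg\}.
\end{equation}
Taking $k=d$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:Rl1}
R(a)\le\frac{1}{n\eps}\Big(\sum_{j=1}^d\frac1j\Big)\sum_{j=1}^d a_{(j)}\ln\frac{ed}{j}\le\frac{\|a\|_1\ln^2(ed)}{n\eps}.
\end{equation}
Algorithm 1 outlines the method, and the details of each option follow it.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: \name}

\smallskip
\textbf{Option 1:} Without a global bound
\begin{enumerate}\setlength\itemsep{0em}
\item From the side information, build a tree of cells for each scale $m$.
\item Draw a scale $\hat m$ with probability proportional to $e^{-\eps s_m/4}$, where $s_m$ is given by \eqref{eq:scale}.
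\item Walk down the tree of scale $\hat m$, choosing each child by the exponential mechanism.
\item Return the representative $\hat w$ of the leaf reached.
\end{enumerate}
\textbf{Option 2:} With a global bound
\begin{enumerate}\setlength\itemsep{0em}
\item From the side information, build a finite set $U\subseteq W$. Let $p^1$ be uniform on $U$.
\item For $t=1,\dots,T$, set $w^t=\sum_{v\in U}p^t_vv$, take subgradients $g^{i,t}$ at $w^t$, and compute
\[
\tilde g^t=\frac{A(w^t)}{n}\circ\Big(\sum_{i=1}^n\clip\Big(\frac{g^{i,t}}{A(w^t)},C\Big)+\mathcal N(0,\sigma^2C^2I)\Big),\qquad
p^{t+1}_v\propto p^t_v\,e^{-\alpha\langle\tilde g^t,v\rangle}.
\]
\item Return $\hat w=\frac1T\sum_t w^t$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Option 1 (Without a Global Bound).} For integers $m\ge1$, let
\[
r_m=\frac{2^m\eta}{n\eps},\qquad
W_m=\Big\{w\in W:\ R(A(w))\le r_m,\ \ \|A(w)\|_\infty\le\frac{2^m\eta}{m}\Big\}.
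\]
These sets increase with $m$ and eventually equal $W$. The \emph{scales} are the indices from the first $m$ with $W_m\ne\emptyset$ to the first with $W_m=W$.

\emph{The tree of scale $m$.} Consider the grid $\{r_m,2r_m,4r_m,\dots\}$. For $\tau$ in the grid, obtain $A^{[\tau]}(w)$ from $A(w)$ by replacing entries at most $\tau$ with zero and rounding the others up to the grid. A node is a triple $(V,\tau,\kappa)$ consisting of a nonempty cell $V\subseteq W_m$, a threshold $\tau$, and a cap $\kappa\in[d]$. The root is $(W_m,\tau_0,1)$, where $\tau_0$ is the smallest grid value that is at least $\sup_{W_m}\|A\|_\infty$. A node with $\tau=r_m$ is a leaf. Any other node is split as follows, discarding empty cells.
\begin{itemize}
\item The points $w\in V$ for which $A^{[\tau/2]}(w)$ has more than $\kappa$ nonzero entries form one child. It has threshold $\tau$ and cap $\min\{2\kappa,d\}$.
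\item The remaining points are grouped by the support of $A^{[\tau/2]}(w)$. Each group is partitioned into as few cells as possible so that, on each cell, the vectors $A^{[\tau/2]}(w)\circ w$ lie in a ball of radius $\tau D/2$. These children have threshold $\tau/2$ and cap $\kappa$.
\end{itemize}
The tree is finite (Lemma~\ref{lem:cells}). Pick a representative in each leaf, and let $U_m$ be the set of representatives. Give each internal node the weight $\sqrt{\tau H(\kappa)}$, and let $P_m$ be the largest total weight of a path from the root to a leaf. Lemma~\ref{lem:path} shows that $P_m^2\le c_0n\eps r_m$ for a universal constant $c_0$. Nothing so far uses private data.

\emph{The walk.} Define the clipped loss difference
\[
F_{v,\lambda}(u)=\frac1n\sum_{i=1}^n\clip\big(f(x^i;u)-f(x^i;v),\,\lambda\big).
\]
At an internal node $(V,\tau,\kappa)$, fix a public point $v\in V$. The score of a child is the minimum of $F_{v,4CD\tau}$ over the representatives below it. We choose a child by the exponential mechanism with sensitivity $8CD\tau/n$ and budget $\eps\sqrt{\tau H(\kappa)}/(2P_m)$.

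\emph{The choice of scale.} Fix $v_0$ in the smallest nonempty $W_m$, let $\lambda_m=2CD\,2^m\eta/m$, and set
\begin{equation}\label{eq:scale}
q_m=\min_{u\in U_m}F_{v_0,\lambda_m}(u)+(128c_0+64)CDr_m,\qquad
s_m=\max_{m'}\frac{q_m-q_{m'}}{4\lambda_{\max\{m,m'\}}/n},
\end{equation}
where $m'$ ranges over the scales.

\paragraph{Option 2 (With a Global Bound).} Here $W$ is convex and $k\in[d]$ is a parameter. Let $G$ and $0<\Gamma\le GD$ satisfy
\begin{equation}\label{eq:global}
\|A(w)\|_\infty\le G\quad\text{and}\quad\|A(w)\circ v\|_2\le\Gamma\qquad\text{for all }w,v\in W.
\end{equation}
The choice $\Gamma=GD$ is always valid. Group the points $w\in W$ by the set $J$ of indices of the $k$ largest entries of $A(w)$, breaking ties in a fixed way. Partition each group into at most $(3nGD/\Gamma)^k$ cells on which the restriction $w_J$ lies in a ball of radius $\Gamma/(Gn)$. From each cell choose a point $v$ that minimizes $A(v)_{(k+1)}$ up to an additive $\Gamma/(Dn)$. These points form $U$, and
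\[
\ln|U|\le\ell:=k\ln\Big(\frac{3edn}{k}\cdot\frac{GD}{\Gamma}\Big).
\]
We take $T=n^2$, $\sigma^2=18T\ln(1/\delta)/\eps^2$, and $\alpha=(C\Gamma)^{-1}\sqrt{2\ell/(T(1+\sigma^2/n^2))}$.

\paragraph{Privacy guarantees.} Because both options clip, they remain private when the side information is wrong.

\begin{theorem}\label{thm:privacy}
Option 1 is $\eps$-DP. For $0<\delta\le1/2$, Option 2 is $(\eps,\delta)$-DP.
\end{theorem}

\subsection{Intuition for the Cover}

Suppose that $A(u)$ and $A(v)$ are supported on the same set $J$ of $s$ coordinates, and that $u_J=v_J$. The tangent plane at $u$ gives $f(x;v)\ge f(x;u)$, and the tangent plane at $v$ gives the reverse inequality. So $u$ and $v$ have the same loss on every example, however far apart they are outside $J$.

A model with $s$-sparse side information is therefore described, as far as the loss is concerned, by a support and $s$ numbers. At constant accuracy this takes $O(H(s))$ bits. The set of such models need not be convex or low-dimensional, and the gradients between them may be dense. The tree applies this observation at every magnitude of $A$ in turn.

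\paragraph{Comparison to \citet{li22} and \citet{asi21}.} With batch size $b$ and learning rates $\alpha/\sqrt t$, the bound in Theorem 2 of \citet{li22} is at least
\[
\frac{D^2\,\E\|A^T\|_1}{2\alpha\sqrt T}+\frac{\alpha\sigma^2C^2\max_t\E\|A^t\|_1}{b^2\sqrt T}.
\]
Their privacy theorem takes $\sigma\gtrsim b\sqrt{T\ln(1/\delta)}/(n\eps)$, so the AM--GM inequality gives \eqref{eq:old}. When a single vector $A$ is valid on the entire domain, \citet{asi21} obtain the sharper rate $CD\|A\|_2\sqrt{\ln(1/\delta)}/(n\eps)$. We do not improve that special case. Our gains arise when $A(w)$ varies, which is the situation for which \texttt{AdaDPS} re-estimates its preconditioner. Both earlier methods are efficient, whereas our covers can be exponentially large and are built by searching over $W$.

\section{Convergence Analysis}

We first analyze the two options and then turn to lower bounds. All proofs are in Appendix~\ref{app}.

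\subsection{Convex Convergence}

\begin{assumption}\label{as:convex}
Each $f(x^i;\cdot):\R^d\to\R$ is convex, with a subgradient oracle $g(x^i;\cdot)$.
\end{assumption}

\begin{assumption}\label{as:side}
For every $w\in W$ and $i\in[n]$, we have $g(x^i;w)=A(w)\circ z$ for some $z$ with $\|z\|_2\le C$.
\end{assumption}

Assumption~\ref{as:side} is the bound $\|g/A\|_2\le C$ that \citet{li22} impose at their noisy iterates. We impose it at the points for which side information is supplied.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex} and~\ref{as:side} hold. There is a universal constant $c$ such that the output of Option 1 satisfies, for every $u\in W$,
\[
\E F(\hat w)\le F(u)+c\,CD\bigg(R(A(u))+\frac{\|A(u)\|_\infty}{n\eps}\ln\frac{\|A(u)\|_\infty}{\eta}\bigg).
\]
In particular, if $w^*$ minimizes $F$ over $W$, then
\[
\E F(\hat w)-F(w^*)\le c\,\frac{CD\|A(w^*)\|_1}{n\eps}\Big(\ln^2(ed)+\ln\frac{\|A(w^*)\|_\infty}{\eta}\Big).
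\]
\end{theorem}

The algorithm is not told $A(w^*)$, and the bound does not involve $\sup_W\|A\|_\infty$, even logarithmically. If $A(w^*)$ is the indicator of $s$ coordinates and $\eta=1$, then $R(A(w^*))\lesssim H(s)/(n\eps)$ (Appendix~\ref{app:rates}), so the excess risk is
\[
O\big(CD\,s\ln(ed/s)/(n\eps)\big).
\]
Appendix~\ref{app:lower} gives instances of this kind whose losses have Lipschitz constant of order $C\sqrt d$, and where $A(w)=\sqrt d\,\mathbf 1$ on most of the domain. Evaluated at that vector, \eqref{eq:old} scales as $d^{3/2}/(n\eps)$, and the bound of \citet{asi21} scales as $d/(n\eps)$.

\subsubsection{Globally Bounded $A$}

\begin{theorem}\label{thm:global}
Let $W$ be convex, let Assumptions~\ref{as:convex} and~\ref{as:side} and condition \eqref{eq:global} hold, and let $0<\delta\le1/2$. The output of Option 2 satisfies, for every $u\in W$,
\[
\E F(\hat w)\le F(u)+2CD\,A(u)_{(k+1)}+O\bigg(\frac{C\Gamma\sqrt{\ell\ln(1/\delta)}}{n\eps}\bigg).
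\]
\end{theorem}

If $A(w^*)$ is $s$-sparse, then $k=s$ and $\Gamma=GD$ give $\widetilde O(CDG\sqrt s/(n\eps))$. This is the rate of an $s$-dimensional Lipschitz problem, although the gradients may be dense away from the optimum.

As a second application, let $W=[-1,1]^d$, and let every $A(w)$ be the indicator of $s$ coordinates that depend on $w$. If a path visits all coordinates equally often, the root mean square of these vectors has $\ell_1$ norm $\sqrt{sd}$. This is the quantity that enters AdaGrad-type bounds. Theorem~\ref{thm:global} with $k=s$ and $\Gamma=\sqrt s$ instead gives $\widetilde O(Cs/(n\eps))$. Up to logarithms, this matches the lower bound of \citet{asi21} for a fixed support.

\subsection{Lower Bounds}

For $a\in[0,\infty)^d$, define
\[
\underline R(a)=\max_{k\in[d]}\ a_{(k)}\min\Big\{1,\frac{H(k)}{n\eps}\Big\}.
\]

\begin{theorem}\label{thm:lower}
Let $W$ be the Euclidean ball of radius $D$, let $0\le\delta\le\eps/4$, and let $a\in[0,\infty)^d$ be nonzero. In each case below there are side information and a family of datasets satisfying Assumptions~\ref{as:convex} and~\ref{as:side} such that every $(\eps,\delta)$-DP algorithm has the stated expected excess risk on some dataset of the family.
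\begin{enumerate}
\item[(i)] Every dataset has a minimizer $w^*$ at which $A(w^*)$ is a permutation of $a$, and $\eta=\|a\|_\infty$. The excess risk is $\gtrsim CD\,\underline R(a)$.
\item[(ii)] The conditions in (i) hold, and also $\|A(w)\|_\infty\le G$ on $W$, for any given $G\ge\|a\|_\infty$. The excess risk is
\[
\gtrsim CD\max_{k\in[d]}\frac{\min\{ka_{(k)},\,G\sqrt k\}}{\max\{k,\,n\eps\}}.
\]
\item[(iii)] The side information is matrix-valued, with $g=A(w)z$ in Assumption~\ref{as:side}. Every dataset has a minimizer at which $A(w^*)$ is a rank-one orthogonal projection. The excess risk is $\gtrsim CD\min\{1,d/(n\eps)\}$.
\end{enumerate}
\end{theorem}

In case (i) the second term of Theorem~\ref{thm:main} vanishes. Appendix~\ref{app:rates} shows that
\begin{equation}\label{eq:gap}
R(a)\le2\,\underline R(a)\ln^2\big(e\min\{d,n\eps\}\big)\qquad\text{for every }a.
\end{equation}
It also shows that $R(a)=O(\underline R(a))$ when $a$ is an indicator vector, and when $a_{(j)}=j^{-\gamma}$ for a fixed $\gamma\ge0$ other than $1$. For these profiles Theorem~\ref{thm:main} is optimal up to a constant, including the factor $\ln(ed/s)$ in the sparse case, and approximate privacy offers no advantage over pure privacy.

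Suppose $A(w^*)$ has $s\le n\eps$ nonzero entries, all equal to $a_{(1)}$. Then case (ii) and Theorems~\ref{thm:main} and~\ref{thm:global} determine the value of a global bound: up to logarithms, the optimal rate is $CD\min\{sa_{(1)},G\sqrt s\}/(n\eps)$. Case (iii) shows that the coordinate-wise form of the side information is essential.

\section{Conclusion}

For convex losses, the cost of privacy can be bounded by the coordinate-wise side information at the optimum. We determined this cost up to logarithmic factors for every profile. The guarantees are information-theoretic, and we report no experiments. It remains open whether they can be attained efficiently with suitable access to $A(\cdot)$, and whether the gap in \eqref{eq:gap} can be closed.

\appendix
\section{Proofs}\label{app}

Write $f_i=f(x^i;\cdot)$ and $N=n\eps$. Assumptions~\ref{as:convex} and~\ref{as:side} imply that, for all $u,v\in W$,
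\begin{equation}\label{eq:tangent}
f_i(u)-f_i(v)\le\langle g(x^i;u),u-v\rangle\le C\|A(u)\circ(u-v)\|_2.
\end{equation}
We use two counting bounds. A ball of radius $r$ in $\R^k$ is covered by at most $(1+2r/r')^k$ balls of radius $r'$. For $1\le k\le d$, the set $[d]$ has at most $(ed/k)^k$ subsets of size at most $k$.

\subsection{Proof for Theorem~\ref{thm:privacy} (Privacy)}

The function $F_{v,\lambda}(u)$ has sensitivity at most $2\lambda/n$, and so does its minimum over any public set. Since $\lambda_m$ is nondecreasing, $q_m-q_{m'}$ has sensitivity at most $4\lambda_{\max\{m,m'\}}/n$. Hence $s_m$ has sensitivity at most $1$, and the choice of scale is $\eps/2$-DP.

Given the scale, the probability of reaching a leaf is the product of the transition probabilities on its path. Replacing a sample changes the logarithm of each factor by at most the budget of that node. By the definition of $P_m$, these budgets sum to at most $\eps/2$ on every path. So Option 1 is $\eps$-DP.

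Option 2 answers $T$ queries of sensitivity $2C$ with noise of standard deviation $\sigma C$. Thus $\rho=2T/\sigma^2=\eps^2/(9\ln(1/\delta))$, and $\rho+2\sqrt{\rho\ln(1/\delta)}=\rho+2\eps/3\le\eps$. \qed

\subsection{Proof for Theorem~\ref{thm:main} (Side information at the optimum)}

\begin{lemma}\label{lem:cells}
Each tree is finite, and a node $(V,\tau,\kappa)$ has at most $e^{4H(\kappa)}$ children. Under Assumptions~\ref{as:convex} and~\ref{as:side}, $|f_i(u)-f_i(v)|\le4CD\tau$ for all $u,v\in V$ and $i\in[n]$.
\end{lemma}

\begin{proof}
We show by induction that every node has the following property:
\begin{equation}\label{eq:inv}
A^{[\tau]}\text{ is constant on }V,\text{ and }\{A^{[\tau]}(w)\circ w:w\in V\}\text{ lies in a ball of radius }\tau D.
\end{equation}
At the root, $A^{[\tau_0]}=0$. The child that keeps the threshold inherits \eqref{eq:inv}.

Now consider a group on which $A^{[\tau/2]}$ has support $J$, with $|J|\le\kappa$. In passing from $A^{[\tau]}$ to $A^{[\tau/2]}$, the nonzero entries stay the same and every new nonzero entry equals $\tau$. So $A^{[\tau/2]}$ is constant on the group, and its cells satisfy \eqref{eq:inv} by construction. Moreover,
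\[
\|A^{[\tau/2]}(w)\circ w-A^{[\tau]}(w)\circ w\|_2\le\tau D.
\]
The vectors $A^{[\tau/2]}(w)\circ w$ of the group therefore lie in a ball of radius $2\tau D$ in $\R^J$, which is covered by $9^\kappa$ balls of radius $\tau D/2$. The number of children is at most
\[
1+(9ed/\kappa)^\kappa\le(10ed/\kappa)^\kappa\le e^{4H(\kappa)}.
\]
No child keeps the threshold when $\kappa=d$. So each step halves the threshold or increases the cap, and the depth is finite.

Finally, $A(u)\le A^{[\tau]}(u)+\tau$ in every coordinate. For $u,v\in V$, property \eqref{eq:inv} gives
\[
\|A(u)\circ(u-v)\|_2\le\|A^{[\tau]}(u)\circ u-A^{[\tau]}(v)\circ v\|_2+\tau\|u-v\|_2\le4\tau D.
\]
Apply \eqref{eq:tangent}, and then exchange $u$ and $v$.
\end{proof}

\begin{lemma}\label{lem:path}
There is a universal constant $c_0$ such that $P_m^2\le c_0Nr_m$ for every scale $m$.
\end{lemma}

\begin{proof}
Write $r=r_m$. We may assume $\tau_0>r$, since otherwise the root is a leaf. Let $w\in W_m$ and $a=A(w)$. As $R(a)\le r$, the minimizing $k$ in \eqref{eq:R} has $a_{(k+1)}\le r$. Consequently
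\begin{equation}\label{eq:class}
\sum_{j:\,a_{(j)}>r}\frac{\sqrt{a_{(j)}H(j)}}{j}\le\sqrt{Nr}.
\end{equation}
Some point of $W_m$ has $\|A\|_\infty>\tau_0/2\ge r$. The first term of \eqref{eq:class} at that point gives $\tau_0H(1)\le2Nr$.

Fix a path from the root to a leaf and a point $w$ in that leaf. Put $a=A(w)$ and $k(\tau)=|\{j:a_j>\tau/2\}|$. On this path, a cap $\kappa$ is increased at threshold $\tau'$ only if $k(\tau')>\kappa$. Since $k(\cdot)$ is nonincreasing, every internal node with threshold $\tau$ has $\kappa=1$ or $\kappa<2k(\tau)$. In either case,
\[
H(\kappa)\le H(1)+2H(k(\tau)).
\]

The nodes of the path with a given threshold have distinct caps, all of which are powers of two except possibly $d$. Also $H(2^{-i}\kappa)\le2^{-i}(1+i)H(\kappa)$ for $i\ge0$. So the sum of $\sqrt{H(\kappa)}$ over these nodes is at most a constant times its largest term. Summing over the grid values $2r\le\tau\le\tau_0$, the weight of the path is
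\[
\lesssim\sum_\tau\sqrt{\tau H(1)}+\sum_\tau\sqrt{\tau H(k(\tau))}.
\]
The first sum is geometric and is $\lesssim\sqrt{\tau_0H(1)}\lesssim\sqrt{Nr}$. For the second, $\sqrt{H(j)}/j$ is decreasing in $j$, so $\sqrt{H(k)}\le\sum_{j\le k}\sqrt{H(j)}/j$. Exchanging sums and using \eqref{eq:class},
\[
\sum_\tau\sqrt{\tau H(k(\tau))}\le\sum_{j:\,a_{(j)}>r}\frac{\sqrt{H(j)}}{j}\sum_{\tau<2a_{(j)}}\sqrt\tau
\lesssim\sum_{j:\,a_{(j)}>r}\frac{\sqrt{a_{(j)}H(j)}}{j}\le\sqrt{Nr}.\qedhere
\]
\end{proof}

We now prove the theorem. Let $\theta_m=CDr_m$ and $\mu_m=\min_{U_m}F$. Fix $u\in W$, and let $m'$ be the first index with $u\in W_{m'}$. Applying Lemma~\ref{lem:cells} to the leaf that contains $u$ gives
\begin{equation}\label{eq:approx}
\mu_{m'}\le F(u)+4\theta_{m'}.
\end{equation}

\paragraph{The walk.} Condition on $\hat m=m$. By Lemma~\ref{lem:cells}, no clipping occurs in the walk. Up to a shift common to all children, the score of a child is the minimum of $F$ over the representatives below it. By \eqref{eq:em}, a step from $(V,\tau,\kappa)$ increases this minimum in conditional expectation by at most
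\[
2\cdot\frac{8CD\tau}{n}\cdot4H(\kappa)\cdot\frac{2P_m}{\eps\sqrt{\tau H(\kappa)}}=\frac{128\,CDP_m}{N}\sqrt{\tau H(\kappa)}.
\]
The weights on any path sum to at most $P_m$. Lemma~\ref{lem:path} therefore gives
\begin{equation}\label{eq:walk}
\E[F(\hat w)\mid\hat m=m]\le\mu_m+128\,CDP_m^2/N\le\mu_m+128c_0\theta_m.
\end{equation}

\paragraph{The choice of scale.} Both $v_0$ and $U_m$ lie in $W_m$, where $\|A\|_\infty\le2^m\eta/m$. By \eqref{eq:tangent}, no clipping occurs in \eqref{eq:scale}. Thus $q_m=\mu_m-F(v_0)+(128c_0+64)\theta_m$, and \eqref{eq:walk} yields
\begin{equation}\label{eq:split}
\E F(\hat w)\le F(v_0)+q_{m'}+\sum_m\Pr(\hat m=m)\,\big(q_m-q_{m'}-64\theta_m\big)_+.
\end{equation}
A scale that minimizes $q_m$ has $s_m=0$, so the normalizing constant in the distribution of $\hat m$ is at least $1$. For any $m$, put $l=\max\{m,m'\}$ and $y=(q_m-q_{m'})/\theta_l$. Since $4\lambda_l/n=8\eps\theta_l/l$,
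\[
\Pr(\hat m=m)\le e^{-\eps s_m/4}\le e^{-yl/32}.
\]

A term of the sum in \eqref{eq:split} with $m\le m'$ is at most $\theta_{m'}\sup_{y\ge0}ye^{-ym'/32}\le12\theta_{m'}/m'$. These terms total at most $12\theta_{m'}$.

A term with $m>m'$ vanishes unless $y>64$. In that case it is at most $\theta_mye^{-ym/32}\le64\theta_me^{-2m}$. These terms total at most $32\theta_1\sum_{m\ge2}(2/e^2)^m\le4\theta_{m'}$.

Together with \eqref{eq:approx}, this proves
\[
\E F(\hat w)\le F(u)+(128c_0+84)\,CDr_{m'}.
\]

\paragraph{The size of $r_{m'}$.} Let $a=A(u)$ and $x=a_{(1)}/\eta\ge1$. If $m'=1$, then $r_{m'}\le2a_{(1)}/N$. Otherwise put $l=m'-1$. Since $u\notin W_l$, either $r_{m'}<2R(a)$ or $2^l<lx$. In the latter case, $l\le2\cdot2^{l/2}$ gives $2^{l/2}<2x$. Hence $l<2\log_2(2x)$ and $2^{m'}<4x\log_2(2x)$. In all cases,
\[
r_{m'}\lesssim R(a)+\frac{a_{(1)}}{N}(1+\ln x).
\]
Because $N\ge1$, every candidate in the minimum \eqref{eq:R} is at least $a_{(1)}/N$, so $a_{(1)}/N\le R(a)$. This proves the first claim of the theorem. The second follows from \eqref{eq:Rl1}. \qed

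\subsubsection{Proof for Theorem~\ref{thm:global} (Globally bounded $A$)}

Let $v^*\in U$ represent the cell of $u$, and let $J$ be the index set of that cell. The entries of $A(v^*)$ are at most $G$ on $J$, and at most $A(u)_{(k+1)}+\Gamma/(Dn)$ outside $J$. By \eqref{eq:tangent},
\begin{equation}\label{eq:rep}
F(v^*)-F(u)\le C\Big(G\cdot\frac{2\Gamma}{Gn}+2D\Big(A(u)_{(k+1)}+\frac{\Gamma}{Dn}\Big)\Big)=2CD\,A(u)_{(k+1)}+\frac{4C\Gamma}{n}.
\end{equation}

Since $W$ is convex, $w^t\in W$ and no gradient is clipped. Thus $\tilde g^t=g^t+\xi^t$, where $g^t\in\partial F(w^t)$ and $\xi^t$ is a centered Gaussian vector given the past. By \eqref{eq:global}, for every $v\in U$ we have $|\langle g^t,v\rangle|\le C\Gamma$, and $\langle\xi^t,v\rangle$ has conditional variance at most $\sigma^2C^2\Gamma^2/n^2$.

Let $Z_t=|U|^{-1}\sum_{v\in U}\exp(-\alpha\sum_{t'\le t}\langle\tilde g^{t'},v\rangle)$, with $Z_0=1$. Write $\E_t$ for expectation given the past. Jensen's inequality, the Gaussian moment generating function, and Hoeffding's lemma give
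\begin{align*}
\E_t\ln\frac{Z_t}{Z_{t-1}}
&\le\ln\sum_vp^t_v\,\E_te^{-\alpha\langle\tilde g^t,v\rangle}
\le\frac{\alpha^2\sigma^2C^2\Gamma^2}{2n^2}+\ln\sum_vp^t_ve^{-\alpha\langle g^t,v\rangle}\\
&\le-\alpha\langle g^t,w^t\rangle+\frac{\alpha^2C^2\Gamma^2}{2}\Big(1+\frac{\sigma^2}{n^2}\Big).
\end{align*}
On the other hand, $\E\ln Z_T\ge-\ell-\alpha\sum_t\E\langle g^t,v^*\rangle$. Summing over $t$ and using convexity,
\[
\E F(\hat w)-F(v^*)\le\frac{\ell}{\alpha T}+\frac{\alpha C^2\Gamma^2}{2}\Big(1+\frac{\sigma^2}{n^2}\Big)
=\frac{C\Gamma}{n}\sqrt{2\ell\Big(1+\frac{18\ln(1/\delta)}{\eps^2}\Big)}.
\]
Adding \eqref{eq:rep} completes the proof. \qed

\subsection{Proof for Theorem~\ref{thm:lower} (Lower bounds)}\label{app:lower}

We construct well-separated sparse models that encode many bits. Each loss tests one bit. It is steep between the models but has a small, sparse gradient at every one of them. Fix $k\in[d]$ with $a_{(k)}>0$, an integer $q\ge1$ with $k2^{q-1}\le d$, and $\zeta\in(0,1]$. These are chosen at the end.

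\paragraph{The models.} Take $k$ disjoint blocks of $2^{q-1}$ coordinates. Index the standard basis vectors of block $l$ as $e_{l,y}$, where $y\in\{\pm1\}^q$ and $y_1=1$. Set $e_{l,-y}=-e_{l,y}$. Then $\langle e_{l,y},e_{l,y'}\rangle\le0$ whenever $y\ne y'$. For $b\in[q]$, define the linear functional
\[
\phi_{l,b}(w)=\sqrt k\sum_{y:\,y_1=1}y_b\langle e_{l,y},w\rangle.
\]
It has norm $\sqrt{k2^{q-1}}$, and $\phi_{l,b}(e_{l,y})=\sqrt k\,y_b$ for all $y\in\{\pm1\}^q$.

Take a maximal binary linear code of length $k$ and minimum distance at least $k/4$, as in the Gilbert--Varshamov argument. By maximality, every word is at distance less than $k/4$ from the code. Hoeffding's inequality then shows that the code has at least $e^{k/8}$ words, so its dimension is $k'\ge k/6$. Reorder the positions so that every assignment to the first $k'$ of them extends to a unique codeword, and write codewords over $\{\pm1\}$.

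For $\omega\in\{\pm1\}^{k'\times q}$, extend each column to a codeword. Let $Y_1,\dots,Y_k$ be the rows of the resulting $k\times q$ matrix, and set $v_\omega=k^{-1/2}\sum_le_{l,Y_l}$. This is a $k$-sparse unit vector. For distinct $\omega$ and $\omega'$, at least $k/4$ rows differ. Therefore
\begin{equation}\label{eq:code}
\langle v_\omega,v_{\omega'}\rangle\le\tfrac34\quad(\omega\ne\omega'),\qquad
\phi_\beta(v_\omega)=\omega_\beta\quad(\beta\in[k']\times[q]).
\end{equation}
There are $B=k'q\ge kq/6$ bits $\beta$.

\paragraph{The losses.} For a bit $\beta$ and a sign $\nu\in\{\pm1\}$, define the convex function
\[
h_{\beta,\nu}(w)=\max\Big\{0,\ \ \tfrac12-\nu\phi_\beta(w),\ \max_{\omega:\,\omega_\beta=-\nu}\big(10\langle v_\omega,w\rangle-8\big)\Big\}.
\]
Consider its behavior at $v_\omega$, using \eqref{eq:code}.
\begin{itemize}
\item If $\omega_\beta=\nu$, every piece other than $0$ is at most $-1/2$. So $h_{\beta,\nu}$ vanishes near $v_\omega$.
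\item If $\omega_\beta=-\nu$, the piece indexed by $\omega$ equals $2$ and all others are at most $3/2$. So the gradient is $10v_\omega$ near $v_\omega$.
\end{itemize}
The function $h_{\beta,\nu}$ is $10\sqrt{k2^{q-1}}$-Lipschitz, and
\begin{equation}\label{eq:pair}
h_{\beta,1}(w)+h_{\beta,-1}(w)\ge1\qquad\text{for all }w\in\R^d.
\end{equation}

Our losses are the zero function and the functions $w\mapsto\frac{1}{10}\zeta CDa_{(k)}\,h_{\beta,\nu}(w/D)$. At $Dv_\omega$, each has gradient $0$ or $\zeta Ca_{(k)}v_\omega$. Let $A(Dv_\omega)$ be a permutation of $a$ whose $k$ largest entries lie on the support of $v_\omega$. At all other points let $A(w)=G'\mathbf 1$, where
\begin{equation}\label{eq:Gprime}
G'\ge\max\big\{a_{(1)},\ \zeta a_{(k)}\sqrt{k2^{q-1}}\big\}.
\end{equation}
Then Assumption~\ref{as:side} holds for all these losses, and $\eta=a_{(1)}$.

\paragraph{The datasets.} Let $n_0=\lfloor1/\eps\rfloor$, so that $1/(2\eps)\le n_0\le n$. Fix $B'=\min\{B,\lfloor n/n_0\rfloor\}$ of the bits. The dataset $S_\omega$ contains $n_0$ copies of the loss indexed by $(\beta,\omega_\beta)$ for each such bit, and is padded with zero losses. Its empirical risk is nonnegative and vanishes at $w^*=Dv_\omega$. The side information does not depend on which dataset is used.

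Flipping one bit replaces $n_0$ samples. Let $Q$ and $Q'$ be the output distributions of an $(\eps,\delta)$-DP algorithm before and after the flip. Iterating the definition of privacy gives
\[
Q'(O)\ge e^{-n_0\eps}Q(O)-n_0\delta\ge Q(O)/e-1/4.
\]
The total variation distance is thus at most $1-1/e+1/4\le8/9$, and $\int\min\{dQ,dQ'\}\ge1/9$. By \eqref{eq:pair} and nonnegativity, $\E h_{\beta,\omega_\beta}(\hat w/D)\ge1/18$ for uniformly random $\omega$. Summing over the chosen bits, the average excess risk is at least
\begin{equation}\label{eq:lb}
\frac{\zeta CDa_{(k)}}{180}\cdot\frac{n_0B'}{n}\ \ge\ \frac{\zeta CDa_{(k)}}{360}\min\Big\{1,\frac{kq}{6n\eps}\Big\}.
\end{equation}

\paragraph{The three cases.} For (i), let $k$ attain the maximum in $\underline R(a)$. Let $q$ be the largest integer with $k2^{q-1}\le d$, and take $\zeta=1$ and $G'=a_{(1)}\sqrt d$. Then $2^q>d/k$, so $\ln(ed/k)\le2q$ and $kq\ge H(k)/2$. Now \eqref{eq:lb} gives the claim.

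For (ii), let $k$ attain the stated maximum. Take $q=1$, $\zeta=\min\{1,G/(a_{(k)}\sqrt k)\}$, and $G'=G$. Then \eqref{eq:Gprime} holds, and \eqref{eq:lb} gives the claim.

For (iii), take $a=\mathbf 1$, $k=d$, $q=1$, and $\zeta=1$. Every gradient at $Dv_\omega$ is $0$ or $Cv_\omega$. So the matrices $A(Dv_\omega)=v_\omega v_\omega^\top$, with $A(w)=\sqrt d\,I$ elsewhere, are valid side information. The bound \eqref{eq:lb} is unchanged. \qed

\subsection{Comparing the Upper and Lower Rates}\label{app:rates}

Let $k$ be the largest integer in $\{0,\dots,d\}$ with $H(k)\le N$. Then $k\le\min\{d,N\}$ and $a_{(k+1)}\le\underline R(a)$. Also $a_{(j)}H(j)\le N\underline R(a)$ for $j\le k$. Using this $k$ in \eqref{eq:R} gives
\[
R(a)\le\underline R(a)\Big(1+\Big(\sum_{j\le k}\frac1j\Big)^2\Big),
\]
which proves \eqref{eq:gap}.

For the special profiles we may assume $k\ge1$, since otherwise $R(a)\le\underline R(a)$. For $1\le j\le k'\le d$ we have
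\begin{equation}\label{eq:H}
H(j)\le H(k')\,\frac{j}{k'}\Big(1+\ln\frac{k'}{j}\Big).
\end{equation}
If $a$ is the indicator of $s$ coordinates, use the index $k'=\min\{k,s\}$ in \eqref{eq:R}. By \eqref{eq:H}, the sum there is $\lesssim\sqrt{H(k')}\le\sqrt{N\underline R(a)}$. Hence $R(a)\lesssim\underline R(a)=\min\{1,H(s)/N\}$.

If $a_{(j)}=j^{-\gamma}$ with $0\le\gamma<1$, then \eqref{eq:H} gives $a_{(j)}H(j)\le c_\gamma\,a_{(k)}H(k)(j/k)^{(1-\gamma)/2}$ for $j\le k$, where $c_\gamma$ depends only on $\gamma$. If $\gamma>1$, then $a_{(j)}H(j)\le a_{(1)}H(1)j^{1-\gamma}$. In both cases the sum in \eqref{eq:R} up to $k$ is $O_\gamma(\sqrt{N\underline R(a)})$, so $R(a)=O_\gamma(\underline R(a))$. \qed

\end{document}
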